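# Long-Step Path Following with Exact Newton Linesearches Is Polynomial Only for Polynomially Bounded Updates

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The long-step method of centers for linear programming minimizes Renegar's potential function, in which the objective has weight $q$, by exact linesearches along Newton directions. At each approximate center it moves the lower bound on the optimal value a fraction $\theta$ of the way to the current objective value. We determine for which large updates this method is polynomial. Let $q\ge2$ and $\frac12\le\theta<1$ depend only on the number $n$ of constraints and have polynomially many digits. Then the worst-case number of linesearches is polynomial in $n$ and the input length if and only if $\min\{q,1/(1-\theta)\}$ is bounded by a polynomial in $n$. If both $q$ and $1/(1-\theta)$ exceed a threshold $2^{O(n^{7/4})}$, there are problems of polynomial input length on which a single recentering, started at the analytic center, takes $2^{\Omega(n^{1/4})}$ linesearches. The lower bounds also hold for the logarithmic barrier method with exact linesearches.

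## 1. INTRODUCTION

Renegar's method [11] follows the central path in short steps. Roos and Vial [12] and Gonzaga [7] showed that one may instead reduce the barrier parameter by a large factor and return to the path by linesearches along Newton directions. Den Hertog, Roos, and Terlaky [6] did the same for Renegar's potential function. With moderate updates these long-step methods need $O(nL)$ linesearches, where $L$ is the input length.

The cost of a recentering, as estimated in these analyses, grows at least linearly with the factor by which the barrier parameter is reduced. Computation suggests otherwise: the total number of Newton steps is insensitive to this factor over a wide range [4, Chapter 11]. One could therefore hope that the growth is an artifact of the proofs. If a recentering cost only a polynomial in $n$ and the *logarithm* of the factor, then one enormous update would do, and Newton's method with linesearches would solve linear programs without following the path at all.

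The known lower bounds do not exclude this. Those of Powell [10] for Karmarkar's method and of Todd and Ye [13] for long-step primal-dual methods are at most linear in $n$. Deza, Nematollahi, and Terlaky [5] bend the central path by means of exponentially many redundant constraints. Allamigeon et al. [1] obtain exponentially many iterations for methods that stay in a neighborhood of the path; see also [2, 14]. Their data have exponential length, so the bounds remain polynomial in $L$. Megiddo and Shub [9] showed that interior trajectories started near the boundary can imitate long simplex paths.

In this paper we show that the growth is real, and we locate the limit of polynomiality. For all $K,B\ge2$ we construct a problem with $O(K^4B)$ constraints and input length polynomial in $K$ and $B$. If $q$ and $1/(1-\theta)$ are at least $(2^{40K^3}B)^{302K^4}$, one update at the analytic center is followed by at least $B^K$ exact linesearches (Theorem 1). There are two consequences.

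- With $B=2$, the number of linesearches is exponential in a power of the input length. We know of no earlier lower bound for Newton's method on a logarithmic barrier of a linear program that is superpolynomial in $L$.
- With $K$ fixed, polynomial updates already force $\Omega(n^K)$ linesearches. For parameters as in the abstract, the method of [6] is therefore polynomial exactly when $\min\{q,1/(1-\theta)\}$ is polynomially bounded (Theorem 3).

The construction borrows from Klee and Minty [8] the idea of letting one part of a polytope reverse the objective seen by another part; see also [3]. The new difficulty is that a linesearch leaves a slack too small to be reopened by a short Newton step. We design the polytope so that the method itself restores such slacks to prescribed values before they are needed again.

Section 2 recalls the algorithm, and Section 3 defines the test problems. Section 4 contains the lemmas on which the complexity analysis of Section 5 rests. Section 6 treats the logarithmic barrier method.

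**NOTATION.** The all-one vector is $e$ and the identity matrix is $I$. For positive definite $H$ we put $\|p\|_H=(p^THp)^{1/2}$. A superscript $+$ on an iterate or a slack denotes its value after a step.

## 2. THE ALGORITHM

Consider the problem
$$
\text{(D)}\qquad \max\{b^Ty:\ s=c-A^Ty\ge0\},
$$
with $n$ constraints, integer data of length $L$, and optimal value $z^*$. As in [6], the feasible region has an interior point and the optimal set is bounded. Put
$$
\phi(y)=-\sum_{i=1}^n\ln s_i,\qquad f(y,z)=-q\ln(b^Ty-z)+\phi(y).
$$
Let $H$ be the Hessian of $f$ in $y$, and let $p=-H^{-1}\nabla f$. We study the algorithm of [6] with proximity tolerance $\frac13$.

> **LONG-STEP METHOD OF CENTERS.**
>
> **Input:** an integer $q\ge2$, a number $\theta\in(0,1)$, an interior point $y$, and $z<b^Ty$, such that $\|p\|_H\le\frac13$ and $z^*-z\le2^L$.
>
> **while** $b^Ty-z>2^{-O(L)}$ **do**
>
> 1. **while** $\|p\|_H>\frac13$ **do** replace $y$ by the minimizer of $f(\cdot,z)$ on the ray from $y$ along $p$;
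> 2. $z:=z+\theta(b^Ty-z)$.

We use three results of [6, Lemmas 1 and 3, Theorem 1].

- Each linesearch reduces $f$ by at least $\frac1{22}$.
- If $\|p\|_H\le\frac13$, then $f(y,z)$ is within $\frac1{10}$ of its minimum.
- The number of updates of $z$ is $O\big((q+n)L/[\theta(q-\sqrt q)]\big)$.

Define the affine scaling and centering directions, and a scalar $\omega$, by
$$
d_{\rm aff}=(\nabla^2\phi)^{-1}b,\qquad d_{\rm cent}=-(\nabla^2\phi)^{-1}\nabla\phi,\qquad \omega(y)=(b^Td_{\rm aff})^{1/2}.
$$
The following facts are standard, the last because the Dikin ellipsoid is feasible:
$$
\|\nabla\phi\|_{(\nabla^2\phi)^{-1}}\le\sqrt n,\qquad |b^Td_{\rm cent}|\le\sqrt n\,\omega,\qquad \omega\le z^*-b^Ty. \tag{1}
$$
With $\delta=b^Ty-z$ we have $H=\nabla^2\phi+qbb^T/\delta^2$. If $\delta\ne b^Td_{\rm cent}$, it follows that
$$
p=\frac{d_{\rm aff}+\nu d_{\rm cent}}{\nu},\qquad \nu=\frac{\delta^2/q+\omega^2}{\delta-b^Td_{\rm cent}}. \tag{2}
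$$

## 3. THE TEST PROBLEMS

We first describe the idea. Near a vertex, use the small slacks $\xi_v$ as coordinates and write the objective as a constant plus $\sum F_v\xi_v$. The Newton direction is then nearly proportional to $(F_v\xi_v^2)_v$. In our problems each linesearch opens one slack, crosses an edge, and leaves another slack close to 1. The values $F_v\xi_v$ decide which slack opens and which ones wait.

The polytope consists of $K$ *tracks*, each a row of *stops* joined by *edges*. The stop at which track $k$ stands determines the objective seen by track $k-1$. During one forward pass, track $k$ sends track $k-1$ forward and back $B$ times. Before each of these passes it *loads* the slacks of track $k-1$ with suitable values.

**Constants.** Fix integers $K,B\ge2$. For $1\le k\le K$ put
$$
R=20K^3,\qquad S=6RB,\qquad t=(4^RB)^K,
$$
$$
T_k=t^{14K^2-6k^2-8k},\qquad Y_k=t^{24k}T_k,\qquad Z_k=t^{20K^2k}.
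$$
The numbers $T_k,Y_k,Z_k$ are even powers of $t$, and
$$
T_k\ge t^{16},\qquad T_{k-1}=t^{12k+2}T_k,\qquad Y_k\le Z_k\le t^R,\qquad Z_k\ge t^{24}T_kZ_{k-1}. \tag{3}
$$
The problem will have $n=2K(S+1)+3\le250K^4B$ constraints. Note that $t\ge100n$.

**Edges and loads.** Each track has stops $0,\dots,S+1$ and edges $0,\dots,S$. Edge $j$ joins stops $j$ and $j+1$. Its *length* in track $k$ is
$$
D_{kj}=\min\{t^{d(j)}Y_k,\ Z_k\},
$$
where $d(j)$ is the distance from $j$ to the nearest multiple of $3R$. Adjacent lengths differ by a factor of at most $t$. The stops
$$
j=3R(c-1)+R+i\qquad(1\le c\le2B,\ \ 1\le i\le R) \tag{4}
$$
are called *loading stops*. Both edges at a loading stop have length $Z_k$.

Every edge has a *forward load* $U^{\rm f}_{kj}$ and a *backward load* $U^{\rm b}_{kj}$.

- The forward load is $(T_kD_{kj})^{1/2}$ if $j$ is a multiple of $3R$ or a loading stop.
- The backward load is $(T_kD_{kj})^{1/2}$ if $j=S$.
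- All other loads are $t^{-4}D_{kj}$.

Each load $U$ of an edge of length $D$ in track $k$ is one of $t,t^2,\dots,t^R$, and
$$
U\le t^{-4}D,\qquad D/U^2\le1/T_k. \tag{5}
$$

**Track constraints.** There is a common variable $h$, and track $k$ has variables $x_k,\ell_{k1},\dots,\ell_{kS}$. We define $\ell_{k0}$ and $r_{k0},\dots,r_{kS}$ by
$$
x_k=(1+h)\sum_{i<j}D_{ki}+g_{kj}+\ell_{kj}-r_{k,j-1}\qquad(0\le j\le S+1), \tag{6}
$$
where $r_{k,-1}=\ell_{k,S+1}=0$. The constraints are $h\ge0$ and $\ell_{kj},r_{kj}\ge0$ for $0\le j\le S$. We call $\ell_{kj}$ and $r_{kj}$ the two slacks of edge $j$.

The functions $g_{kj}$ involve only the lower tracks, and $g_{1j}=0$. Let $k\ge2$. At the loading stop (4) we put
$$
g_{kj}=T_k(t-1)t^{1-i}\times
\begin{cases}
\sum_{a:\,U^{\rm f}_{k-1,a}\ge t^i}\ \ell_{k-1,a}&\text{if $c$ is odd},\\[4pt]
\sum_{a:\,U^{\rm b}_{k-1,a}\ge t^i}\ r_{k-1,a}&\text{if $c$ is even}.
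\end{cases} \tag{7}
$$
At every other stop we put $g_{kj}=(-1)^{c+1}x_{k-1}$, where $3Rc$ is the multiple of $3R$ nearest to $j$. Thus $g_{kj}=g_{k,j+1}$ unless $D_{kj}=Z_k$.

**Positions.** A *position* assigns a stop to each track. If track $k$ stands at stop $j$, its *near slacks* are $r_{ki}$ for $i<j$ and $\ell_{ki}$ for $i\ge j$. We also count $h$ as near. All other slacks are *far*. Dropping the index $k$, we obtain from (6)
$$
\begin{aligned}
r_i&=(1+h)(D_j+\dots+D_i)+(g_{i+1}-g_j)+\ell_{i+1}-\ell_j+r_{j-1}&&(i\ge j),\\
\ell_i&=(1+h)(D_i+\dots+D_{j-1})+(g_j-g_i)+r_{i-1}+\ell_j-r_{j-1}&&(i<j).
\end{aligned} \tag{8}
$$
By (6), (8), and induction on $k$, the near slacks form an affine coordinate system. We denote them by $\xi_v$, with $\xi_0=h$. For $v\ne0$, let $k(v)$ be the track of $\xi_v$ and $D_v$ the length of its edge.

**The objective and two more constraints.** The *reference point* has $h=0$, $\ell_{Kj}=U^{\rm f}_{Kj}$, and $\ell_{kj}=1$ for $k<K$, where $0\le j\le S$. A bar denotes a value at this point. Lemma 2 will show that $\bar s\ge1$ for every track slack $s$.

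As final variables we take $y=(h,w)$, with $w_{kj}=\ell_{kj}-(1+h)\bar\ell_{kj}$. Every track slack, and also $x_K$, is linear and homogeneous in $(1+h,w)$:
$$
s=(1+h)\bar s+a_s^Tw,\qquad x_K=(1+h)\bar x_K+a^Tw.
$$
Since $x_k=\ell_{k0}-x_{k-1}$ for $k\ge2$ and $x_1=\ell_{10}$, the entries of $a$ are $0,\pm1$. Put
$$
E=tZ_K=t^{R+1},\qquad C=E^2,\qquad h^0=E^4.
$$
The objective is
$$
b^Ty=a^Tw-Ch.
$$

The last two constraints serve to make $y^0=(h^0,0)$ the analytic center. Adding constraints to center a given point is a familiar device [11]; here we also prescribe the first direction. Let $G=\sum_sa_s/\bar s$, summed over the track slacks, and put
$$
\beta=\frac{n-3}{1+h^0}+\frac1{h^0},\qquad
\rho=\frac{n-3}{(1+h^0)^2}+\frac1{(h^0)^2}+\beta^2,
$$
$$
\gamma_2=\frac1\beta\Big(\frac{G}{(1+h^0)^2}+\frac{\rho a}{C}\Big),\qquad
\gamma_1=\gamma_2+\frac{G}{1+h^0}.
$$
The two constraints, whose slacks always count as far, are
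$$
s_{\rm I}=1-\gamma_1^Tw\ge0,\qquad s_{\rm II}=1+\gamma_2^Tw+\beta(h^0-h)\ge0.
$$
We call the resulting problem $\mathrm D(K,B)$.

## 4. PRELIMINARY LEMMAS

Call a step from $y$ *admissible* if it minimizes $-b^Ty/\mu+\phi(y)$ on the ray along $d_{\rm aff}+\nu d_{\rm cent}$, for some $\mu$ and $\nu$ with
$$
|\mu-1|\le t^{-2},\qquad |\nu|\le2.
$$
The values of $\mu$ and $\nu$ may change from step to step. The lemmas have the following roles:

- Lemmas 1 and 2 control the coefficients and the far slacks;
- Lemma 3 describes the first step;
- Lemma 4 describes each later step;
- Lemma 5 constructs a long run for an idealized step;
- Lemma 6 shows that admissible steps follow this run.

For a given position, define the *size* of a function $g=g_*(1+h)+\sum_{v\ne0}g_v\xi_v$ by
$$
|||g|||=|g_*|+\sum_{v\ne0}|g_v|Z_{k(v)}.
$$

**LEMMA 1.** *In every position, $|||g_{kj}|||\le t^{-10}Z_k$, and $x_k$ and the slacks of track $k$ have size at most $tZ_k$.*

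*Proof.* We use induction on $k$, starting from $g_{1j}=0$. For $k\ge2$, the definition of $g_{kj}$ and (3) give
$$
|||g_{kj}|||\le(S+1)\,tT_k\cdot tZ_{k-1}\le t^{-10}Z_k.
$$
By (6) and (8), the other sizes are at most $(S+6)Z_k\le tZ_k$. ∎

In particular $\|a_s\|_1$, $\|a\|_1$, $|\bar s|$, and $|\bar x_K|$ are at most $E$. Call a point *regular* for a position if
$$
0\le h\le t^{-3},\qquad 0<\xi_v\le2t^{-4}D_v\quad(v\ne0).
$$
Write $\partial_v$ for $\partial/\partial\xi_v$. If track $k$ stands at stop $j$, call $\ell_{kj}$ and $r_{k,j-1}$, where they exist, its *exit slacks*.

**LEMMA 2.** *For each position and each far slack $s$ there is a number $\Delta_s\ge1$ with the following properties.*

(i) *At every regular point, $|s-\Delta_s|$ and $\sum_v|\partial_vs|\,\xi_v$ are at most $8t^{-3}\Delta_s$.*

(ii) *Let $\xi_i$ be an exit slack, let $D=D_i$, and let $\hat s$ be the other slack of the same edge. There are numbers $c_s\in\{0,\pm1\}$ such that*
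$$
|\partial_is-c_s|D\le2t^{-10}\Delta_s,\qquad |c_s|D\le t\Delta_s.
$$
*Moreover $\Delta_{\hat s}=D$ and $c_{\hat s}=-1$, while $\Delta_s+c_sD\ge\Delta_s/(2t)$ for $s\ne\hat s$.*

*Proof.* For a track slack, let $\Delta_s$ be the sum of lengths in (8). Then $s-\Delta_s$ consists of three kinds of terms.

- There is the term $h\Delta_s$.
- There are at most three near slacks. Each belongs to an edge in the sum or adjacent to one, so each is at most $2t^{-3}\Delta_s$.
- There is a difference of two functions $g$. It vanishes unless the sum contains a length $Z_k$, so by Lemma 1 its size is at most $2t^{-10}\Delta_s$.

This proves (i) for track slacks. The reference point is regular for the position in which all tracks stand at stop 0. Hence $\bar s\ge1$, and so $\|G\|_1\le nE$.

Since $1/h^0\le\beta\le n/h^0$ and $\rho\le2\beta^2$, we get $\|\gamma_1\|_1,\|\gamma_2\|_1\le3nE^{-3}$. Each $w_{kj}$ has size at most $2E$, so $\gamma_1^Tw$ and $\gamma_2^Tw$ have size at most $t^{-10}$. Thus (i) holds for $s_{\rm I}$ and $s_{\rm II}$, with $\Delta_s=1$ and $\Delta_s=1+\beta h^0$ respectively.

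For (ii), take $c_s=0$ if $s$ is outside the track of $\xi_i$. The dependence of $s$ on $\xi_i$ is then through a function of size at most $2t^{-10}\Delta_s$, and $D\le Z_{k(i)}$.

Within the track, (8) gives $\partial_is=\pm1$, and we take this as $c_s$. The sum $\Delta_s$ contains the edge of $\xi_i$ when $c_s=-1$, and an adjacent edge when $c_s=1$. Hence $D\le t\Delta_s$. If $c_s=-1$ and $s\ne\hat s$, the sum also contains the next edge, so $\Delta_s-D\ge D/t$. ∎

**LEMMA 3.** *The feasible region of $\mathrm D(K,B)$ is bounded and has analytic center $y^0$. The objective varies over it by at most $E^7$, and $\omega(y^0)\ge t$. Every admissible step from $y^0$ ends at a point $(h,0)$ with $1/(2C)\le h\le2/C$.*

*Proof.* The $h$- and $w$-components of $-\nabla\phi(y^0)$ are
$$
\frac{n-3}{1+h^0}+\frac1{h^0}-\beta=0,\qquad \frac G{1+h^0}-\gamma_1+\gamma_2=0.
$$
The column of $\nabla^2\phi(y^0)$ belonging to $h$ is
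$$
\Big(\rho,\ \frac{G}{(1+h^0)^2}-\beta\gamma_2\Big)=-\frac\rho C\,b.
$$
So $d_{\rm cent}=0$, $d_{\rm aff}=(-C/\rho,0)$, and $\omega(y^0)=C/\sqrt\rho\in[E^2,E^6]$.

Every feasible $y$ satisfies $\sum_is_i(y)/s_i(y^0)=n$, and therefore $\|y-y^0\|_{\nabla^2\phi(y^0)}\le n$. This gives boundedness, and the objective varies by at most $2nE^6\le E^7$.

On the ray $w=0$, $h\le h^0$, the minimizer satisfies
$$
\frac1h=\frac C\mu-\frac{n-3}{1+h}+\frac\beta{s_{\rm II}}.
$$
The right-hand side is within $n$ of $C/\mu$. ∎

For a given position write $b^Ty=\text{const}+\sum_vF_v\xi_v$, and call $F_v$ the *force* on $\xi_v$. For $v\ne0$ it is the coefficient of $\xi_v$ in $x_K$. By Lemma 1, $|F_0|\le C+2E\le2C$.

**LEMMA 4.** *Let $y$ be a regular interior point. Let $\xi_i$, $D$, and $\hat s$ be as in Lemma 2(ii), with $F_i=1$. Put*
$$
\alpha=D/\xi_i^2,\qquad u_v=\alpha F_v\xi_v.
$$
*Suppose that $\alpha\le t^{-2}$, and that $-1/t\le u_v\le2t$ for all $v\ne i$. Then $\omega(y)\ge t$, and every admissible step from $y$ satisfies*
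$$
|\ln\hat s^+|\le\frac1t,\qquad \Big|\ln\frac{\xi_v^+}{(1+u_v)\xi_v}\Big|\le\frac2t\quad(v\ne i). \tag{9}
$$

*Proof.* We work in the coordinates $\xi$. Let $J$ have entries $J_{sv}=\xi_v\partial_vs/s$, with one row for each far slack. By Lemma 2, its absolute row sums are at most $10t^{-3}$. Since $u_i\xi_i=D$, the same lemma gives $\|Ju\|_\infty\le2t$.

Write $d=\alpha(d_{\rm aff}+\nu d_{\rm cent})$ in the form $d_v=\xi_v(u_v+\eta_v)$. The equations defining the two directions become
$$
(I+J^TJ)(u+\eta)=u+\alpha\nu(e+J^Te).
$$
Therefore
$$
\|\eta\|_2\le2\alpha\|e+J^Te\|_2+\|J^TJu\|_2\le24n/t^2\le1/t.
$$
It follows that $|d_i-D|\le t^{-4}D$, and that $-2/t\le d_v/\xi_v\le3t$ for $v\ne i$. By regularity $1/\alpha\le4t^{-8}D$, so
$$
|F^Td-D|\le t^{-4}D+6nt^2/\alpha\le2t^{-4}D. \tag{10}
$$
With $\nu=0$ this gives $\omega^2=F^Td/\alpha\ge t^2$.

Now consider the ray $\xi+\lambda d$, and let a prime denote $d/d\lambda$. For each far slack and $0\le\lambda\le2$, Lemma 2 gives
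$$
|s'-c_sD|\le25t^{-2}\Delta_s,\qquad |s(\lambda)-\Delta_s-\lambda c_sD|\le51t^{-2}\Delta_s. \tag{11}
$$
Applied to $\hat s$, this shows that every feasible $\lambda$ is at most $1+51t^{-2}$. For such $\lambda$, we bound the logarithmic derivatives of the other slacks.

- A far slack $s\ne\hat s$ is at least $\Delta_s/(2t)-102t^{-2}\Delta_s\ge\Delta_s/(4t)$. Hence $|s'/s|\le8t^2$.
- A near slack with $v\ne i$ has $|\xi_v'/\xi_v|\le6t$.
- The slack $\xi_i$ has $|\xi_i'/\xi_i|\le2D/\xi_i=2\sqrt{\alpha D}\le2\sqrt D$.

As $D\ge t^{24}$, these terms add up to at most $t^{-3}D$.

At the minimizer, $F^Td/\mu+\sum s'/s=0$, where the sum runs over all slacks. By (10), $-\hat s'/\hat s^+$ is then within $2t^{-2}D$ of $D$. By (11), $-\hat s'$ is within $25t^{-2}D$ of $D$. This proves the first inequality in (9).

Using (11) again, we find $|\lambda-1|\le52t^{-2}$. The second inequality now follows from $\xi_v^+=\xi_v[1+\lambda(u_v+\eta_v)]$. ∎

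Lemma 4 suggests an *ideal step*, acting on a position and on values of the near track slacks. Choose an exit slack $\xi_i$ with $F_i=1$, called the *mover*, and define $\alpha$ and $u$ as above. We require that $\alpha\le t^{-16}$, and that each other near track slack be

- *idle*, meaning $|u_v|\le t^{-2}$, or
- *kicked*, meaning $u_v=t-1$.

The track of the mover crosses the mover's edge, and the new near slack $\hat s$ gets the value 1. Kicked slacks are multiplied by $t$, and idle slacks are unchanged.

**LEMMA 5.** *Start from the reference values, with all tracks at stop 0. There is a sequence of $N$ ideal steps, with*
$$
B^K\le N\le3R(3B)^K,
$$
*that has the following properties. Always $1\le\xi_v\le t^{-4}D_v$. A slack of track $k$ is kicked only by a mover of track $k+1$, and at most $R$ times while it remains near.*

*Proof.* We compute forces from the top down, starting with $x_K$. Suppose track $k$ stands at stop $j$ and *receives* $\sigma x_k$, where $\sigma=\pm1$. By (6), the forces on $\ell_{kj}$ and $r_{k,j-1}$ are $\sigma$ and $-\sigma$. Its other forces are zero, and the lower tracks receive $\sigma g_{kj}$.

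Call a track *spent* if all its near slacks equal 1. The end stops are not loading stops, so we have:

(∗) If tracks $1,\dots,k$ are spent and stand at end stops, and track $k$ receives $\pm x_k$, then all their forces are $0$ or $\pm1$. Their slacks are idle whenever $\alpha\le t^{-16}$.

Say that track $k$ is *driven* in direction $\sigma$ if it receives $\sigma x_k$ and every track $l>k$ satisfies the following: it receives $x_l$, it stands at a positive multiple $j$ of $3R$, and its exit slacks are
$$
r_{l,j-1}=1,\qquad \ell_{lj}=U^{\rm f}_{lj}=t^{12l}T_l.
$$
By (3), $t^{12l}T_l\le t^{-2}T_k$. So the higher tracks are idle in every step with $\alpha\le1/T_k$.

We prove two claims. In both, the tracks below $k$ are spent and at stop 0, at the beginning and again at the end.

*Backward pass.* If track $k$ is driven backward, stands at stop $S+1$, and carries its backward loads, then $S+1$ ideal steps bring it to stop 0, spent.

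*Forward pass.* If track $k$ is driven forward, stands at stop 0, and carries its forward loads, then $N_k$ ideal steps bring it to stop $S+1$, spent. Here
$$
N_1=S+1,\qquad N_k=(B+1)(S+1)+BN_{k-1}.
$$

In both passes track $k$ crosses its edges in order. Each of its movers has the value of its load, so $\alpha\le1/T_k$ by (5). The other exit slack, if there is one, has value 1 and is idle. Only the lower tracks remain to be checked.

Consider the backward pass. At a stop that is not a loading stop, (∗) applies. At a loading stop $j$ we have $\alpha=t^8/Z_k$. The lower slacks then satisfy $|u_v|\le\alpha\,|||g_{kj}|||\le t^{-2}$, by Lemma 1. This proves the first claim.

We prove the second by induction on $k$, the case $k=1$ being clear. For $c=1,\dots,2B$ in turn, track $k$ goes through four stages. At their beginning, track $k-1$ is spent. It stands at stop 0 if $c$ is odd and at stop $S+1$ if $c$ is even.

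(a) *Departures from stops $3R(c-1),\dots,3R(c-1)+R$.* Here (∗) applies.

(b) *Departures from the loading stops (4), for $i=1,\dots,R$.* Here $\alpha=1/T_k$. The slacks occurring in (7) are near slacks of track $k-1$, and by induction on $i$ they have the value $t^{i-1}$. Hence they are kicked. All other forces on the lower tracks vanish. After these $R$ steps, track $k-1$ carries its forward loads if $c$ is odd and its backward loads if $c$ is even.

(c) *Departures from the stops strictly between $3Rc-R$ and $3Rc$.* Here $\alpha\le t^8/Y_k$. Track $k-1$ has one nonzero force, equal to 1. It acts on a slack of value $t^{12(k-1)}T_{k-1}=t^{-10}Y_k$, which is therefore idle. The tracks below $k-1$ are covered by (∗).

(d) *Waiting at stop $3Rc$.* Track $k-1$ is now driven in direction $(-1)^{c+1}$ and is loaded accordingly. It makes a forward or a backward pass, and ends spent at its other end.

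After stage (d) for $c=2B$, track $k$ stands at stop $S$. It crosses its last edge, with (∗) applying again. This proves the second claim.

The required sequence is the forward pass of track $K$. The recursion gives $B^K\le N_K\le(S+1)(3B)^{K-1}\le3R(3B)^K$. Every value lies between 1 and a load of its edge. Every stage (b) is followed by a pass that replaces all near slacks of the loaded track, which gives the bound on the number of kicks. ∎

**LEMMA 6.** *Let $y^0,y^1,y^2,\dots$ be generated by admissible steps. Then $\omega(y^l)\ge t$ for $0\le l\le N$.*

*Proof.* The case $l=0$ is in Lemma 3. For $l\ge1$ we compare $y^l$ with the state after $l-1$ ideal steps, using the position of that state. The *deviation* of a near track slack is the absolute logarithm of the ratio of its actual and ideal values. Put
$$
\varepsilon_k=\frac{5N}t\,2^{(R+2)(K-k)}.
$$
By Lemma 5 and the choice of $t$,
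$$
\varepsilon_k\le15R\,3^K2^{(2-R)K}\le\tfrac1{10}.
$$
We show by induction on $l$ that $h\le3/C$ and that all deviations in track $k$ are at most $\varepsilon_k$. At $y^1$, Lemma 3 gives $h\le2/C$ and deviations of at most $\ln(1+h)\le1/t$.

Suppose the bounds hold up to $y^l$, where $l\le N$. Then $y^l$ is regular. Take the mover of the next ideal step. The actual $\alpha$, and the actual $u_v$ of the track slacks, are within a factor $e^{3/10}<2$ of their ideal values. Also $|u_0|\le6\alpha\le1/t$. So Lemma 4 applies, and $\omega(y^l)\ge t$.

By (9), the step has the following effects.

- The new near slack has deviation at most $1/t$.
- The logarithms of $h$ and of the idle slacks change by at most $4/t$.
- Suppose a slack of track $k$ with deviation $\varepsilon$ is kicked. The logarithmic error in $u_v$, and hence in $1+u_v$, is at most $\varepsilon+2\varepsilon_{k+1}$. Its new deviation is at most $2\varepsilon+2\varepsilon_{k+1}+2/t$.

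Thus $h\le(2/C)e^{4N/t}\le3/C$. Track $K$ is never kicked, so its deviations stay below $5N/t=\varepsilon_K$. A slack of track $k<K$ has undergone at most $R$ kicks and at most $N$ steps since it became near. Its deviation is therefore at most
$$
2^R\Big(\frac{5N}t+2\varepsilon_{k+1}\Big)\le2^{R+2}\varepsilon_{k+1}=\varepsilon_k. \qquad∎
$$

## 5. COMPLEXITY ANALYSIS

We begin with the lower bound. Put
$$
Q(K,B)=\big(2^{40K^3}B\big)^{302K^4},
$$
and note that $Q(K,B)\ge E^{15}$.

**THEOREM 1.** *Let $K,B\ge2$. The problem $\mathrm D(K,B)$ has a bounded feasible region and at most $250K^4B$ constraints. It can be written with integer data whose length, like that of its analytic center $y^0$, is bounded by a fixed polynomial in $K$ and $B$.*

*Suppose that $\min\{q,1/(1-\theta)\}\ge Q(K,B)$, and let $z^0=b^Ty^0-q/(1-\theta)$. Then $\|p\|_H\le\frac13$ at $(y^0,z^0)$. After the first update of the lower bound, the method makes more than $B^K$ linesearches before $\|p\|_H\le1$ holds again.*

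*Proof.* The coefficients of the track slacks are integer multiples of $t^{-RK}$ and are at most $E$ in absolute value. Also $\log t=O(K^4+K\log B)$. The coefficients of $s_{\rm I}$ and $s_{\rm II}$ are obtained from these by $O(n)$ rational operations each, namely by forming the sum $G$ and the displayed expressions. So all data have polynomial length. Clearing the denominators of a constraint changes $\phi$ only by a constant, and $b$ is already integer.

At $(y^0,z^0)$ we have $\nabla f=-(1-\theta)b$. By (1) and Lemma 3,
$$
\|p\|_H\le(1-\theta)\,\omega(y^0)\le E^{-8}.
$$

The update gives $z=b^Ty^0-q$. Throughout the feasible region we then have
$$
|\delta-q|\le E^7,\qquad \omega\le E^7,\qquad |b^Td_{\rm cent}|\le E^8.
$$
Since $q\ge E^{15}$, the number $\nu$ in (2) lies in $[\frac12,2]$. The endpoint $y^+$ of a linesearch is stationary along the ray for $f$. Hence it is also stationary for the convex function $-b^Ty/\mu+\phi$, with $\mu=(b^Ty^+-z)/q$. As $|\mu-1|\le E^{-8}$, every step is admissible.

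Finally $q\omega^2/\delta^2\le1$, so $H\preceq2\nabla^2\phi$. At $y^0,\dots,y^N$, Lemma 6 and (1) give
$$
\|p\|_H=\|\nabla f\|_{H^{-1}}\ge\frac{\omega/2-\sqrt n}{\sqrt2}>1.
$$
So at least $N+1>B^K$ linesearches are made. ∎

**COROLLARY 1.** *For infinitely many $n$ there is a problem with $n$ constraints and input length $n^{O(1)}$, and a threshold $Q=2^{O(n^{7/4})}$, with the following property. If $\min\{q,1/(1-\theta)\}\ge Q$, then one recentering from the analytic center, with $z^0$ as in Theorem 1, takes $2^{\Omega(n^{1/4})}$ linesearches.*

*Proof.* Take $B=2$, so that $n=\Theta(K^4)$. ∎

For the converse we need a variant of [6, Theorem 2] that stays polynomial when only one of the two parameters is large.

**THEOREM 2.** *On every problem, the number of linesearches between two updates is at most*
$$
3+22\min\Big\{q\ln\frac1{1-\theta},\ \frac{2n}{1-\theta}\Big\}.
$$

*Proof.* Let $\|p\|_H\le\frac13$ at $(y,z)$, and let $a_i$ be the columns of $A$. The Newton equation reads
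$$
\sum_i\frac{a_i}{s_i}\Big(1+\frac{a_i^Tp}{s_i}\Big)=\frac q\delta\Big(1-\frac{b^Tp}\delta\Big)b.
$$
All the factors in parentheses lie in $[\frac23,\frac43]$. As in [6, Section 5], this yields a primal feasible solution, and its duality gap shows that $z^*-b^Ty\le2n\delta/q$.

Let $z'$ be the new bound, let $y'$ minimize $f(\cdot,z')$, and put $\Gamma=b^T(y'-y)$. Then
$$
f(y,z')-f(y',z')=f(y,z)-f(y',z)+q\ln\frac{1+\Gamma/[(1-\theta)\delta]}{1+\Gamma/\delta}.
$$
The first difference on the right is at most $\frac1{10}$. The last term is nonpositive if $\Gamma\le0$. Otherwise it is at most $q\ln\frac1{1-\theta}$, and also at most $q\Gamma/[(1-\theta)\delta]\le2n/(1-\theta)$. Each linesearch reduces $f$ by at least $\frac1{22}$. ∎

**THEOREM 3.** *Let the integer $q=q(n)\ge2$ and the rational number $\theta=\theta(n)\in[\frac12,1)$ have binary length polynomial in $n$. The total number of linesearches is bounded, over all inputs, by a polynomial in $n$ and $L$ if and only if*
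$$
\kappa(n)=\min\Big\{q,\ \frac1{1-\theta}\Big\}
$$
*is bounded by a polynomial in $n$.*

*Proof.* There are $O(nL)$ updates. If $\kappa$ is polynomially bounded, then so is the bound of Theorem 2, because $\ln\frac1{1-\theta}$ is polynomial in $n$.

Suppose that $\kappa$ is not polynomially bounded, and fix $K$. For large $n$ put $B=\lfloor n/(300K^4)\rfloor$. Then $Q(K,B)$ is polynomial in $n$, so $\kappa(n)\ge Q(K,B)$ for infinitely many $n$.

We pad $\mathrm D(K,B)$ to exactly $n$ constraints. Add a variable $\zeta$ of cost zero, $l$ copies of the constraint $\zeta\le M$, and the constraint $-l\zeta\le M$. Here $l$ is chosen to give $n$ constraints in all, and $M=\lceil2q/(1-\theta)\rceil$. The barrier of these constraints is minimal at $\zeta=0$ and is separate from the rest. So $\zeta$ stays at zero, and the other variables behave as in Theorem 1. Moreover $z^*-z^0\le M\le2^L$, so the input is valid.

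For large $n$ we have $L\le n^{c}$, with $c$ independent of $K$. The method makes more than $B^K=\Omega(n^K)$ linesearches. Since $K$ is arbitrary, no polynomial bound holds. ∎

## 6. THE LOGARITHMIC BARRIER METHOD

The long-step barrier method [7, 12] minimizes $-b^Ty/\mu+\phi(y)$ by linesearches along Newton directions, and then replaces $\mu$ by $(1-\theta)\mu$. Its known iteration bounds are polynomial in $n$, $L$, and $1/(1-\theta)$ when $\theta\ge\frac12$. Our problems show that the last dependence cannot be made polylogarithmic.

**THEOREM 4.** *Let $\mu^0=1/(1-\theta)\ge Q(K,B)$. On $\mathrm D(K,B)$, the Newton decrement at $y^0$ for $\mu^0$ is at most $E^{-8}$. After one update, the barrier method with exact linesearches makes more than $B^K$ steps before the decrement is again at most 1.*

*Proof.* The first decrement is $\omega(y^0)/\mu^0$. After the update $\mu=1$, and the Newton direction is $d_{\rm aff}+d_{\rm cent}$. So all steps are admissible. By Lemma 6 and (1), the decrement at $y^0,\dots,y^N$ is at least $t-\sqrt n>1$. ∎

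The run in Theorem 1 is equally long if the Newton direction is replaced by the projected steepest-descent direction discussed in [6]. That direction has $\nu=\delta/q$, so its steps are admissible too.

The lower bounds concern exact linesearches, as prescribed in [6], and they tolerate only the small inaccuracy allowed by admissibility. They do not cover backtracking or a fixed fraction of the step to the boundary. They also use the freedom to choose the initial bound $z^0$, or $\mu^0$, as part of the input. For updates by a constant factor they say nothing. We have not tried to optimize the exponent $\frac14$ in Corollary 1.
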